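# ON A SHORT DERIVATION OF THE DISTRIBUTION OF WALD'S CLASSIFICATION STATISTIC

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that an applicant is to be assigned to one of two groups by means of $p$ test scores, and that the scores in each group are normally distributed with a common covariance matrix. When the parameters are estimated from earlier samples, a natural rule rests on a bilinear form in the applicant's scores and the difference of the sample means, whose matrix is the inverse of the pooled covariance matrix. The probabilities of error then depend on the sampling distribution of this form.

Wald[1] reduced the form to a canonical statistic $V$. He showed that $V$ is distributed as a rational function of three variates $m_1, m_2, m_3$, and he found their joint density. His proof passes through nine lemmas and involves a random pair of orthogonal directions and conditioning on a subspace.

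This paper derives the same theorem from a single integration formula, which is proved below in a few lines. The essential step is to write the total matrix of sums of products as $ZZ'$ and to integrate over *all* square matrices $Z$, without selecting a particular square root. The expected determinant in Wald's density then appears on completing a square. The two mean vectors are arbitrary, and the number $n$ of degrees of freedom need only satisfy $n \ge p$, without which $V$ is undefined. The three variates have a joint density only when $p \ge 2$. The same computation gives their distribution for $p = 1$, which is recorded at the end.

[1] A. Wald, "On a statistical problem arising in the classification of an individual into one of two groups," *Annals of Math. Stat.*, Vol. 15 (1944), pp. 145–162. The theorem is in section 5.

**2. Statement of the problem.** A prime denotes transposition, $|A|$ the absolute value of the determinant of $A$, and $\|A\|^2$ the sum of the squares of its elements. For a symmetric matrix, $A > 0$ means that $A$ is positive definite. Integrals over matrices are taken with respect to Lebesgue measure on their elements, or on the elements $a_{ij}$ with $i \le j$ when the matrices are symmetric. All integrands will be non-negative, so the order of integration may be changed freely.

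Let $1 \le p \le n$ and put $q = n + 2 - p$. Let $X$ be a $p \times n$ matrix and $Y = (y_1, y_2)$ a $p \times 2$ matrix, all of whose elements are independent normal variates with unit variances. Assume that

$$E(X) = 0, \qquad E(Y) = \Delta = (\rho, \zeta),$$

where $\rho$ and $\zeta$ are arbitrary columns of $p$ constants. The joint density of $X$ and $Y$ is thus a constant multiple of

$$e^{-\frac12 \operatorname{tr}(XX' + YY') + \operatorname{tr}\Delta' Y}. \tag{1}$$

We seek the distribution of

$$V = n\, y_1'(XX')^{-1} y_2. \tag{2}$$

These are Wald's formulas (34) and (25), with $(X, Y)$ as the matrix of his variates $t_{i\beta}$. If the columns have instead a common covariance matrix $\Sigma > 0$, multiplying them by $\Sigma^{-1/2}$ leaves $V$ unchanged and restores the present assumptions.

**3. The quantities in which the distribution is expressed.** We arrange the three variables in a symmetric matrix

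$$M = \begin{pmatrix} m_1 & m_3 \\ m_3 & m_2 \end{pmatrix}.$$

Wald's density is a product of three factors, which we now put in matrix notation.

Let $F_k(t)$ be the probability density proportional to $t^{(k-2)/2}e^{-t/2}$ on $t > 0$. For $k \ge 2$ let $\Phi_k(t)$ be the probability density proportional to $(1-t^2)^{(k-3)/2}$ on $-1 < t < 1$. Both are zero elsewhere. For $p \ge 2$ the first factor is, apart from a constant,[2]

$$\frac{F_p(m_1)F_p(m_2)}{\sqrt{m_1m_2}}\,\Phi_p\!\left(\frac{m_3}{\sqrt{m_1m_2}}\right) \times \frac{F_q(1-m_1)F_q(1-m_2)}{\sqrt{(1-m_1)(1-m_2)}}\,\Phi_q\!\left(\frac{-m_3}{\sqrt{(1-m_1)(1-m_2)}}\right). \tag{3}$$

Since $1 - m_3^2/(m_1m_2) = |M|/(m_1m_2)$ for $M > 0$, the powers of $m_1m_2$ in the left half cancel and leave a constant multiple of $|M|^{(p-3)/2}e^{-\frac12\operatorname{tr}M}$. The right half is the same expression with $q$ and $I - M$ in place of $p$ and $M$. Therefore (3) is a constant multiple of

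$$|M|^{(p-3)/2}\,|I-M|^{(n-p-1)/2} \qquad (M > 0,\ I - M > 0), \tag{4}$$

and is zero outside this region.

The second factor is

$$e^{\frac12\left(m_1\sum\rho_i^2 + 2m_3\sum\rho_i\zeta_i + m_2\sum\zeta_i^2\right)} = e^{\frac12\operatorname{tr}\Delta'\Delta M}. \tag{5}$$

For the third factor, take any $p \times 2$ matrix $H = (u, v)$ with $H'H = M$, and a $p \times p$ matrix $G$ of independent standard normal variates. Put

$$\psi(M) = E\,|G + \Delta H'|^{q} = (2\pi)^{-p^2/2}\int |Z|^{q}\, e^{-\frac12\|Z - \Delta H'\|^2}\,dZ. \tag{6}$$

The elements $t_{i\alpha}$ of $G + \Delta H'$ have means $\rho_iu_\alpha + \zeta_iv_\alpha$, and the matrix of the sums $r_{ij} = \sum_{\alpha=1}^p t_{i\alpha}t_{j\alpha}$ has determinant $|G + \Delta H'|^2$. So (6) is the expected value of Wald's expression (70). It does not depend on the choice of $H$. Indeed, any other choice is $OH$ with $O$ orthogonal, we have $|G + \Delta H'O'| = |GO + \Delta H'|$, and $GO$ is distributed as $G$.

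We shall show that the product of the three factors is proportional to the density of the random matrix

$$M = Y'A^{-1}Y, \qquad \text{where } A = XX' + YY'. \tag{7}$$

The use of this matrix, and of the joint density of $A$ and $Y$ as a starting point, is taken from Sitgreaves,[3] whose derivation is the closest to ours. Following work of Anderson,[4] she treated proportional mean vectors. Later papers carried the analysis further, including to arbitrary mean vectors.[5] In this approach $A$ is factored as $TT'$ with $T$ triangular. When $\Delta \ne 0$, the density of $T^{-1}Y$ is in general not a function of $M$ alone,[6] so it is expanded in a series and the remaining angular variables are integrated out. With an unrestricted square root $Z$, the density of $Z^{-1}Y$ is already a function of $M$. We therefore need no triangular Jacobian, series expansion or term-by-term angular integration, and the rank of $\Delta$ plays no part.

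Integration over all non-singular matrices is itself a known device. In Wijsman's theorem[7] it gives the ratio of the non-central to the central density of a maximal invariant. We do not use that theorem, and our computation yields the central density together with the ratio. Representations of classification statistics by variates other than $m_1, m_2, m_3$ are also known.[8]

[2] This is Wald's (62), with the subscript $n+2+p$ corrected to $n+2-p$ in agreement with his (65). His stated domain does not list the condition $m_3^2 < (1-m_1)(1-m_2)$, which is imposed by the vanishing of $\Phi_q$ outside $(-1, 1)$.

[3] R. Sitgreaves, "On the distribution of two random matrices used in classification procedures," *Annals of Math. Stat.*, Vol. 23 (1952), pp. 263–270. The account given here of the papers in notes 3 to 5 rests on abstracts and on recollection, and has not been checked against their full texts.

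[4] T. W. Anderson, "Classification by multivariate analysis," *Psychometrika*, Vol. 16 (1951), pp. 31–50.

[5] D. G. Kabe, "Some results on the distribution of two random matrices used in classification procedures," *Annals of Math. Stat.*, Vol. 34 (1963). For arbitrary means, along Sitgreaves's lines, see the article in *Communications in Statistics* (1975), doi:10.1080/03610927508827313.

[6] For $\Delta$ of rank one this density is formula (1.1) of C. G. Khatri and K. C. S. Pillai, "Some results on the non-central multivariate beta distribution and moments of traces of two matrices," *Annals of Math. Stat.*, Vol. 36 (1965).

[7] R. A. Wijsman, "Cross-sections of orbits and their application to densities of maximal invariants," *Proc. Fifth Berkeley Symp.*, Vol. 1 (1967), developing an idea of C. Stein. A related averaging over orthogonal matrices occurs in A. T. James, "The non-central Wishart distribution," *Proc. Roy. Soc. A*, Vol. 229 (1955).

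[8] T. Bodnar, S. Mazur, E. Ngailo and N. Parolya, "Discriminant analysis in small and large dimensions," arXiv:1705.02826.

**4. The exact sampling distribution of the statistic V.** Two classical facts are required, and we prove both. The first is algebraic.

LEMMA 1. *Let $M$ be given by* (7). *Whenever $XX'$ is non-singular, and hence with probability one,*

$$V = -n\,\frac{m_3}{m_3^2 - (1-m_1)(1-m_2)}. \tag{8}$$

PROOF. Put $Q = Y'(XX')^{-1}Y$. We have $XX'A^{-1}Y = (A - YY')A^{-1}Y = Y(I - M)$. Multiplication on the left by $Y'(XX')^{-1}$ gives $M = Q(I-M)$, that is, $(I+Q)(I-M) = I$. Thus $V/n$, the off-diagonal element of $Q$, is also the off-diagonal element of $(I-M)^{-1}$. This is (8).

The second fact is the integration formula which underlies the Wishart distribution.[9]

LEMMA 2. *Let $1 \le k \le l$, let $W$ range over the $k \times l$ matrices, and let $S$ range over the symmetric $k \times k$ matrices. There is a constant $0 < c_{k,l} < \infty$ such that, for every measurable $g \ge 0$,*

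$$\int g(WW')\,dW = c_{k,l}\int_{S>0} g(S)\,|S|^{(l-k-1)/2}\,dS. \tag{9}$$

PROOF. For $k = 1$ this is integration in polar coordinates, with $c_{1,l} = \pi^{l/2}/\Gamma(l/2)$.

Let $k > 1$ and fix the matrix $W_0$ of the first $k-1$ rows. Apart from a null set, $S_0 = W_0W_0' > 0$. Write the last row as $x = bW_0 + y$, where $y$ lies in the $(l-k+1)$-dimensional space perpendicular to the rows of $W_0$. The last row of $S = WW'$ is then $(s, s_{kk})$, where

$$s = bS_0, \qquad s_{kk} = sS_0^{-1}s' + \|y\|^2.$$

Hence $dx = |S_0|^{1/2}\,db\,dy = |S_0|^{-1/2}\,ds\,dy$ and $\|y\|^2 = |S|/|S_0|$. Applying the case $k = 1$ to $y$, we may replace $dx$ by

$$c_{1,l-k+1}\,|S|^{(l-k-1)/2}\,|S_0|^{-(l-k)/2}\,ds\,ds_{kk}$$

on the region $s_{kk} > sS_0^{-1}s'$, which is the region $S > 0$. The resulting integral depends on $W_0$ only through $S_0$. By induction we may therefore replace $dW_0$ by $c_{k-1,l}\,|S_0|^{(l-k)/2}\,dS_0$. The powers of $|S_0|$ cancel, and (9) follows with $c_{k,l} = c_{k-1,l}\,c_{1,l-k+1}$.

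[9] See T. W. Anderson, *An Introduction to Multivariate Statistical Analysis*, section 13.3. The use of induction on the number of variates goes back to P. L. Hsu, "A new proof of the joint product moment distribution," *Proc. Cambridge Phil. Soc.*, Vol. 35 (1939).

Wald's result now follows by applying (9) three times, the second time from right to left.

THEOREM. *Let $2 \le p \le n$, and let $X$ and $Y$ be distributed as in section 2, with $\rho$ and $\zeta$ arbitrary. Then $V$ has the distribution of*

$$-n\,\frac{m_3}{m_3^2 - (1-m_1)(1-m_2)},$$

*where $m_1, m_2, m_3$ have a joint density proportional to the product of* (3), (5) *and* (6). *Equivalently, for some constant $K$ their density is*

$$K\,|M|^{(p-3)/2}\,|I-M|^{(n-p-1)/2}\,e^{\frac12\operatorname{tr}\Delta'\Delta M}\,\psi(M) \tag{10}$$

*on the region $M > 0$, $I - M > 0$, and zero elsewhere.*

PROOF. By Lemma 1 it is enough to show that the matrix (7) has the density (10). Let $f \ge 0$ be measurable, and let $\propto$ denote equality up to a finite positive factor independent of $f$. For a symmetric matrix $S$ of any order, put $w(S) = |S|^{(n-p-1)/2}$ if $S > 0$, and $w(S) = 0$ otherwise.

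Start from the density (1). For fixed $Y$, apply (9) to $X$ and then make the translation $A = S + YY'$. This gives

$$Ef(M) \propto \int_{A>0}\int f(Y'A^{-1}Y)\,w(A - YY')\,e^{-\frac12\operatorname{tr}A + \operatorname{tr}\Delta'Y}\,dY\,dA. \tag{11}$$

Formula (9) with $k = l = p$, applied to $g(A)|A|^{1/2}$, shows that $\int_{A>0} g(A)\,dA = c_{p,p}^{-1}\int g(ZZ')\,|Z|\,dZ$, where $Z$ ranges over all $p \times p$ matrices. So in (11) we may replace $A$ by $ZZ'$ and $dA$ by $|Z|\,dZ$. The singular $Z$ form a null set, and for each non-singular $Z$ we substitute $Y = ZH$ in the inner integral. Then

$$dY = |Z|^2\,dH, \qquad Y'A^{-1}Y = H'H, \qquad w(A - YY') = |Z|^{n-p-1}\,w(I - H'H).$$

The last equation holds because $A - YY' = Z(I - HH')Z'$, and $HH'$ has the same non-zero characteristic roots as $H'H$. The exponents of $|Z|$ add up to $1 + 2 + (n-p-1) = q$, so that

$$Ef(M) \propto \int f(H'H)\,w(I - H'H)\left[\int |Z|^{q}\,e^{-\frac12\|Z\|^2 + \operatorname{tr}\Delta'ZH}\,dZ\right]dH.$$

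Completing the square, we have

$$-\tfrac12\|Z\|^2 + \operatorname{tr}\Delta'ZH = -\tfrac12\|Z - \Delta H'\|^2 + \tfrac12\operatorname{tr}\Delta'\Delta H'H,$$

and hence, by the definition (6),

$$Ef(M) \propto \int f(H'H)\,w(I - H'H)\,e^{\frac12\operatorname{tr}\Delta'\Delta H'H}\,\psi(H'H)\,dH. \tag{12}$$

This integrand is a function of $H'H$ alone. Applying (9) to the $2 \times p$ matrix $H'$, we replace $H'H$ by $M$ and $dH$ by $|M|^{(p-3)/2}\,dM$ on $M > 0$. Since $f$ is arbitrary, $M$ has the density (10), and the proof is complete.

The constant, which Wald leaves undetermined, can be read off by collecting the factors dropped in the proof:

$$K = (2\pi)^{-pq/2}\,e^{-\frac12\|\Delta\|^2}\,\frac{c_{p,n}\,c_{2,p}}{c_{p,p}}, \qquad c_{k,l} = \prod_{j=l-k+1}^{l}\frac{\pi^{j/2}}{\Gamma(j/2)}.$$

The assumption $p \ge 2$ was used only after (12). If $p = 1$, then $H = (u, v)$ is a pair of numbers, so $m_1 = u^2$, $m_2 = v^2$ and $m_3 = \epsilon\sqrt{m_1m_2}$ with $\epsilon = \pm 1$. For each sign $\epsilon$, the element $dH$ becomes $\frac12(m_1m_2)^{-1/2}\,dm_1\,dm_2$. By (12), the joint density of $m_1$, $m_2$ and the discrete variate $\epsilon$ is proportional to the product of (5), (6) and

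$$(m_1m_2)^{-1/2}(1 - m_1 - m_2)^{(n-2)/2} \qquad (m_1 > 0,\ m_2 > 0,\ m_1 + m_2 < 1).$$

Since Lemma 1 still applies, the theorem in the form (3), (5), (6) holds also for $p = 1$, provided that $\Phi_1(t)\,dt$ is read as the distribution with mass $\frac12$ at each of $t = \pm 1$.
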